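# Group feature screening with unknown cut points: the optimal signal exponent in polynomial time for a fixed number of slices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Impurity-based screening cuts each of the $m$ covariates in a group into $J$ slices and scores the resulting $J^m$ cells. Badly placed cuts can erase the signal. We ask whether one can retain every group that has a large Gini purity gain under its own best, unknown slicing, while discarding the groups that are independent of the response. For fixed $J$ and $\varepsilon>0$, we give a polynomial-time procedure that does so within a factor $n^\varepsilon$ of the signal needed when the cut points are known. It assumes nothing about the distribution, the group size or the number of classes. For a small constant gain and polynomially many groups, it handles groups of size $(3/2-\varepsilon)\log_J n$, and the constant $3/2$ is optimal. Impurity indices based on population quantile slicing can already fail at size $(2+\varepsilon)\log n/\log\log n$. We also give a guarantee for arbitrary $J$ and $m\ge2$. For fixed $m$, polynomially growing $J$ and polynomially many groups, its exponent is the best possible in polynomial time under the hypergraphic planted clique conjecture.

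**Keywords:** ultrahigh-dimensional; group feature screening; Gini impurity; adaptive slicing; minimax threshold

**Mathematics Subject Classification:** 62H30, 62G10, 68Q25

## 1. Introduction

Feature screening, introduced by Fan and Lv [11], reduces a very large set of predictors by scoring them separately. For classification, Huang et al. [14] used chi-square statistics, and Ni and Fang [19] used information gain. He and Deng [12] extended information gain to groups of covariates. Wang et al. [20] then proposed GP-SIS, which slices each continuous covariate at its quantiles and scores a group by the Gini purity gain of the resulting cells. With $n^\kappa$ cells, signal $n^{-\tau}$ and $\exp(n^\alpha)$ groups, their sure screening theorems require at least $2\tau+2\kappa+\alpha<1$.

These theorems assume that the signal survives quantile slicing. It need not survive, even when another slicing with two slices per covariate determines the class exactly. The natural benchmark is therefore the best slicing. For one covariate, Jiang et al. [15] and Heller et al. [13] gave efficient searches over slicings. For a group, direct search involves about $n^{m(J-1)}$ choices. With a few slices and $n^\kappa$ cells, the group size has order $\log n$, so this search takes time $n^{\Theta(\log n)}$.

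The closest multivariate guarantees come from distribution testing. Diakonikolas, Kane and Peebles [10] and Diakonikolas, Kane and Liu [9] detect differences on $N$ unknown disjoint boxes. Their benchmark is richer than a product slicing, but their results are designed for fixed dimension. The two-sample bound in [9] contains the factor $N^{6/7}(\log N)^{3m}$, which is superpolynomial in $N=J^m$ when $J$ is fixed.

We show that, for fixed $J$, a polynomial-time procedure loses only an arbitrarily small power of $n$ by not knowing the cut points. It succeeds against the best slicing throughout the region

$$\tau+\alpha<1,\qquad 4\tau+\alpha+2\kappa+\min\{\kappa,1\}<4. \tag{1.1}$$

Strictly outside this region, no procedure succeeds even with known cut points. The main step is a decomposition: on the sample, every slicing is a disjoint union of $n^\varepsilon$ pieces from one list of polynomial size. Under the planted clique conjecture, the restriction on $J$ cannot be dropped, even for $m=2$. Thus many cells are tractable when they come from many covariates, but can be intractable when they come from many slices.

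Several ingredients are borrowed. The decomposition adapts range trees with large fan-out, which go back to Bentley and Maurer [1]; Chan [5] analyzed range trees in logarithmic dimension. Dyadic covering was used for testing in [9,10]. Our statistic is a variant of the collision statistic in [4]. For known cells, two balanced classes and constant error probability, our threshold is the Hellinger closeness testing rate of [6,8]. The lower bound adapts the heavy and light cell constructions of [7,8], and the hardness proof uses the rejection method of [3,18].

Section 2 constructs the procedure, and Section 3 states its properties. Section 4 compares it with quantile slicing, and Section 5 concludes. Proofs are in the Appendix.

## 2. Group feature screening procedure

### 2.1. Purity gain of the best slicing

Let $Y\in\{1,\dots,R\}$ have class probabilities $p_r$, and let $X_1,\dots,X_G\in\mathbb R^m$ be the groups. A *box* is a product of intervals, which may be unbounded or single points. For $J\ge2$, a *$J$-slicing* divides each axis into at most $J$ intervals. Their products are its cells, of which there are at most $N=J^m$.

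The purity gain of a slicing $\mathcal S$ is the reduction in Gini impurity,

$$GP_g(\mathcal S)=\sum_{C\in\mathcal S}P(X_g\in C)\sum_{r=1}^R\{P(Y=r\mid X_g\in C)-p_r\}^2 .$$

We measure the importance of a group by

$$e_g^*=\sup\{GP_g(\mathcal S):\mathcal S\text{ is a }J\text{-slicing}\}\le1 .$$

For categorical covariates with at most $J$ values, this is the ordinary purity gain.

### 2.2. Nested quantile slicing

Assume $N\le n^2$. Fix $\delta\in(0,1)$, let $k\ge2$ be the least integer with

$$\frac{3+\log k}{k\log2}+\frac1k\le\delta, \tag{2.1}$$

and put $B=J^k$. Take at most $n$ *pilot points* in $\mathbb R^m$.

Suppose that an open box $Q=\prod_jQ_j$ contains $s\ge1$ pilot points. Among their $j$th coordinates, mark the order statistics of ranks $\lceil is/B\rceil$, $1\le i\le B$. The marked values and the open intervals that they leave in $Q_j$ are the *slabs* of $(Q,j)$. There are at most $2B+1$ slabs, and each open slab holds fewer than $s/B$ of these points.

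Start from the state $(\mathbb R^m,1)$. At a state $(Q,j)$ with $j\le m$, two kinds of move are allowed:

- **Advance:** record the slabs of $(Q,j)$ as $\mathcal I_j$ and move to $(Q,j+1)$.
- **Zoom:** replace $Q_j$ by one open slab and keep $j$.

A path stops if its box contains no pilot point. A path reaching $j=m+1$ produces a *frame* $(\mathcal I_1,\dots,\mathcal I_m)$. The *type* of the frame is the vector counting its zooms on each axis.

A *run* is a union of consecutive slabs. A *candidate* is obtained from a frame by choosing at most $J$ disjoint runs on each axis and forming their products. It is a family of at most $N$ disjoint boxes.

**Proposition 2.1.** *The following hold for any pilot points.*

*(a) There are at most $n^\delta$ types and $n^{8Jk+2}$ candidates. Frames of the same type occupy disjoint boxes.*

*(b) For every $J$-slicing, there are at most $n^\delta$ candidates whose boxes are pairwise disjoint and each lie within a cell of the slicing. The set that they leave uncovered lies in a union of at most $mJn^\delta$ boxes containing no pilot point.*

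This also gives an algorithm for supervised discretization.

**Proposition 2.2.** *Fix $J$ and $\delta$. Given $n$ labeled points in $\mathbb R^m$ with $N\le n^2$, one can find in polynomial time at most $n^\delta N$ disjoint boxes that cover the points and have empirical Gini impurity no larger than that of the best $J$-slicing.*

### 2.3. The screening index

Choose a cutoff $L\ge1$, typically $L=2\log G$. If $L>n$ or $N>n^2$, return the empty set; the signal thresholds below then exceed one. Otherwise, split the sample into three parts of size $\nu=\lfloor n/3\rfloor$. The first part supplies the pilot points for each group.

Draw $M=\lceil12L\rceil$ independent uniform maps $\sigma:\{1,\dots,R\}\to\{-1,1\}$. Pair each observation $i$ in the second part with its own observation $i'$ in the third. For each $\sigma$, set

$$Z_i=\{\sigma(Y_i)-\sigma(Y_{i'})\}/2 .$$

Suppose a box $C$ contains $n_C$ observations of the group from the second part, and put $\ell_C=\lfloor n_C/2\rfloor$. Let $A_C$ be the sum of $Z_i$ over the first $\ell_C$ of them, and let $A'_C$ be the sum over the next $\ell_C$. For a family $\mathcal C$ of disjoint boxes, define

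$$U=\sum_{C\in\mathcal C:\,\ell_C\ge1}\frac{A_CA'_C}{\ell_C},\qquad V=\#\{C\in\mathcal C:\ell_C\ge1\},\qquad \Psi_\sigma(\mathcal C)=\frac{U^2}{4(V+U)},$$

with $\Psi_\sigma=0$ when $U\le0$. The index and the selected set are

$$\hat e_g=\max_{\sigma,\ \text{candidates }\mathcal C}\Psi_\sigma(\mathcal C)-\log(Mn^{8Jk+2}),\qquad \hat D=\{g:\hat e_g\ge L\}. \tag{2.2}$$

## 3. Group feature screening property

We use the following conditions.

**Condition 1 (C1).** *The $n$ observations are independent and identically distributed.*

**Condition 2 (C2).** *The number of slices $J$ is fixed.*

**Condition 3 (C3).** *Consider a random $m$-uniform hypergraph on $v$ vertices with edge probability $1/2$. For every fixed $\eta>0$ and along every sequence $v\to\infty$, no randomized polynomial-time test detects a planted clique of size at most $v^{1/2-\eta}$ with both error probabilities tending to zero.*

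Condition (C1) allows arbitrary class proportions, atoms, and dependence within and between groups. Condition (C3) follows from the hypergraphic planted clique conjecture stated in [17]. For $m=2$ it concerns the ordinary planted clique problem. Only Theorem 3.4 uses it.

Define

$$\rho=\frac{L+N^{1/2}(L\min\{N,n\})^{1/4}}{n},\qquad \rho'=\frac{L+N^{1/2}\min\{N^2,nL\}^{1/4}}{n}.$$

We say that $\hat D$ *screens at level $\gamma$* if it contains every group with $e_g^*\ge\gamma$ and no group that is independent of $Y$.

**Theorem 3.1** (Sure screening against the best slicing). *Assume (C1) and (C2). Fix $\varepsilon\in(0,1)$ and take $\delta=\varepsilon/2$. For $n\ge n_0(J,\varepsilon)$, all $m,R,G$, all $L\ge1$ and every distribution, procedure (2.2) screens at level $n^\varepsilon\rho$ with probability at least $1-4Ge^{-L}$. It uses $Gn^{O(Jk)}$ operations.*

On the same event, every group with $e_g^*\ge n^\varepsilon\rho$ ranks above every independent group.

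**Theorem 3.2** (Lower bound with known cut points). *There is an absolute constant $c_0>0$ with the following property. Let $n\ge8$, $N\ge4$, $1\le d\le G/e$ and $L=\log(G/d)$. For every procedure retaining at most $d$ groups, there is a distribution with two equally likely classes in which exactly one group $g$ depends on $Y$ and*

$$GP_g(\mathcal S_0)\ge c_0\min\{1,\rho\},\qquad P(g\in\hat D)\le5(d/G)^{1/4}.$$

*Here $\mathcal S_0$ is a fixed $J$-slicing known to the procedure.*

To compare the two theorems, fix $J$ and let $G\to\infty$, $\log G=n^{\alpha+o(1)}$, $N=n^{\kappa+o(1)}$ with $\kappa>0$, and $\gamma=n^{-\tau+o(1)}\le c_0$. Under (1.1), polynomial-time screening at level $\gamma$ succeeds with probability tending to one. If either inequality is strictly reversed, every procedure retaining at most $\sqrt G$ groups can miss the only active group with probability tending to one. Taking $\tau=\alpha=0$ gives the critical group size $(3/2)\log_J n$.

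**Theorem 3.3** (Arbitrarily many slices). *Assume (C1) and fix $\varepsilon\in(0,1)$. There is a procedure using $Gn^{C(\varepsilon)}$ operations that screens at level $n^\varepsilon\rho'$ with probability at least $1-4Ge^{-L}$. This holds for $n\ge n_0(\varepsilon)$, all $m,J\ge2$, all $R,G$, all $L\ge1$ and every distribution.*

When $L\le n\le N$, we have $\rho'=\rho$, so the exponent is again optimal among all procedures. For fewer cells, the following conditional bound applies.

**Theorem 3.4** (Computational barrier). *Fix $m\ge2$, $\beta\in(0,1/m)$ and $\varepsilon\in(0,1)$. Let $J=\lceil n^\beta\rceil$, $G\le n^{O(1)}$, $1\le d=o(G)$ and $L=2\log G$. Assume (C1).*

*(a) Under (C3), no polynomial-time procedure retaining at most $d$ groups can retain the only dependent group with probability tending to one, uniformly over distributions in which that group has $e_g^*\ge n^{-\varepsilon}\rho'$.*

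*(b) Exhaustive search screens at level $n^{\varepsilon-1}N^{3/4}J^{1/4}$ with probability tending to one.*

For $\beta<1/(m+1)$ and small $\varepsilon$, the level in (b) is smaller than the level in (a) by a power of $n$.

## 4. Comparison with quantile slicing

We make the comparison analytically and report no simulations.

**Model 1: one extreme marker.** Let $Y$ be a fair sign. To generate the active group, choose one coordinate uniformly at random. Draw it uniformly from $(0,1/(2m))$ if $Y=1$ and from $(1/(2m),1/m)$ otherwise. Draw the other coordinates independently and uniformly from $(1/m,1)$. Generate each inactive group independently in the same way, with its own fair sign in place of $Y$.

Every covariate is uniform on $(0,1)$. Cutting each axis of the active group at $1/(2m)$ determines $Y$. Its gain is therefore the largest possible, $e_g^*=1/2$, already for $J=2$.

**Proposition 4.1.** *Let $m\ge2$. Suppose that a procedure retains at most $d$ groups and sees each group only through its cell-by-class tables for the population quantile slicings with $2,3,4,\dots$ slices per axis, with the cells unlabeled. For some position of the active group in Model 1, it retains that group with probability at most*

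$$d/G+n^2\{2/(m-1)\}^{m-1}.$$

This covers purity gain and information gain with any number of population quantile slices, and any combination of these indices. The second term vanishes when $m\ge(2+\varepsilon)\log n/\log\log n$. By contrast, when $G\to\infty$ at most polynomially, Theorem 3.1 succeeds in this model up to $m=(3/2-\varepsilon)\log_2n$.

The quantile gain in Model 1 is exactly zero with at most $m$ slices. Thus zero gain at a fixed slicing does not imply independence, contrary to one direction of Proposition 2.2 in [20].

## 5. Conclusions

For a fixed number of slices, group screening can compete with the best cut points in polynomial time, at the optimal signal exponent and without distributional conditions. The exponent of the running time is $O((J/\varepsilon)\log(2/\varepsilon))$, so a practical implementation needs further work. The guarantees leave open whether dependent groups below the signal threshold are retained. We have also not determined the polynomial-time threshold when both $m$ and $J$ diverge and $N<n$.

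## Appendix

The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on the parameters fixed in the statement being proved.

**Proof of Proposition 2.1.** Put $u=\log n/\log J$, so that $m\le2u$. Each zoom divides the number of pilot points by more than $B$. A path to a frame therefore has at most $H=\lfloor u/k\rfloor$ zooms. The number of types is at most

$$T=\binom{m+H}{H}\le(1+1/k)^{m+H}k^H\le\exp\{u(3+\log k)/k\}.$$

Since $J^H\le n^{1/k}$, (2.1) gives $TJ^H\le n^\delta$.

Two paths of the same type first differ by zooming into different slabs of the same state, so their final boxes are disjoint. Each final box contains a pilot point, so there are at most $nT$ frames. A frame has at most

$$(2B+2)^{2Jm}\le B^{4Jm}=N^{4Jk}\le n^{8Jk}$$

candidates. This proves (a).

Now fix a $J$-slicing. Call a slab *whole* if it lies within one slice, and *cut* otherwise. At each state at most $J-1$ slabs are cut, and all of these are open. Call a path *relevant* if it zooms only into cut slabs. At most $TJ^H\le n^\delta$ frames have relevant paths.

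Route each $x\in\mathbb R^m$ as follows. At $(Q,j)$, advance if the slab containing $x_j$ is whole, and otherwise zoom into that slab. The route ends at a relevant frame or at a box with no pilot point.

It ends at a given relevant frame if and only if $x_j$ lies in a whole slab of $\mathcal I_j$ for every $j$. Necessity follows from the rule for advancing. For sufficiency, $\mathcal I_j$ partitions the $j$th side of the final box, so such an $x$ also lies in every slab into which the path zooms.

The whole slabs of $\mathcal I_j$ within one slice form a run. These runs define one candidate for each relevant frame. Its boxes lie within cells of the slicing and partition the set routed to that frame.

Finally, for each $j\le m$, at most $n^\delta$ relevant paths lead to a state $(Q,j)$ containing pilot points, because advances extend them to distinct relevant frames. Each such state has fewer than $J$ cut slabs. Hence routes stop in at most $mJn^\delta$ empty boxes. This proves (b). □

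**Proof of Proposition 2.2.** Use all $n$ points as pilots. At each state, choose at most $J$ disjoint runs that leave at most $J-1$ slabs uncovered, all of them open. Advance with these runs, and also zoom into each uncovered slab. Both kinds of branch retain the runs chosen on earlier axes.

The routing argument above shows that any system of choices gives at most $n^\delta$ candidates whose boxes partition the sample. Empirical impurity is additive over boxes, and the choices in different branches are independent. The minimum can therefore be computed recursively.

Each call makes at most $JB^{4J}\le B^{4J+1}$ further calls, and the depth is at most $m+H+1$. Since $B^{m+H}\le n^{3k}$, the time is polynomial. By Proposition 2.1(b), one system refines the best slicing on the sample, and refinement cannot increase Gini impurity. □

For the next two lemmas, fix a group and a map $\sigma$. Write

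$$w(C)=P(X_g\in C),\qquad \theta_C=E(Z\mid X_g\in C),\qquad \phi(C)=w(C)\theta_C^2 .$$

For a family of sets, $\phi$ denotes the sum over its members. We have $\phi(C)\le w(C)$, and Cauchy–Schwarz shows that $\phi$ is subadditive over disjoint unions.

**Lemma 1.** *If $X_g$ is independent of $Y$, then $P(\Psi_\sigma(\mathcal C)\ge x)\le e^{-x}$ for $x>0$. This holds conditionally on all observed values of $X_g$, on which $\mathcal C$ may depend.*

**Proof.** We first derive a bound for any distribution and a fixed family $\mathcal C$. Condition on the boxes containing the observations of the second part. Then

$$A_CA'_C/\ell_C=(\mu+\xi)(\mu+\xi'),\qquad \mu=\sqrt{\ell_C}\,\theta_C .$$

Here $\xi$ and $\xi'$ are independent, and Hoeffding's lemma bounds their moment generating functions by that of a standard normal variable. The product is affine in each variable, so we may replace them by standard normal variables one at a time. This gives

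$$E\exp\{t(\mu+\xi)(\mu+\xi')\}\le(1-t^2)^{-1/2}\exp\{t\mu^2/(1-t)\}.$$

With $S=\sum_C\ell_C\theta_C^2$, it follows that

$$\log Ee^{tU}\le Vt^2+\frac{tS}{1-t},\qquad |t|\le\tfrac12. \tag{A.1}$$

Under independence, the same calculation holds given all covariate values, with $S=0$. Taking $t=z/\{2(V+z)\}$ gives $P(U\ge z)\le\exp[-z^2/\{4(V+z)\}]$ for $z>0$, which is the claim. □

**Lemma 2.** *Let $\nu\ge8$, and let $\mathcal A\subseteq\mathcal C$ be fixed families of disjoint boxes with $|\mathcal A|\le N'$ and $\min\{|\mathcal C|,n\}\le\bar V$. For $x\ge1$, put $y=x+\sqrt{\bar Vx}$. There is an absolute constant $C_0$ such that*

$$n\phi(\mathcal A)\ge C_0(y+\sqrt{N'y})\quad\Longrightarrow\quad P(\Psi_\sigma(\mathcal C)\ge x)\ge1-2e^{-x}.$$

**Proof.** Put $\lambda_C=\nu w(C)$. We claim that, for $0\le a\le1$ and an absolute $c>0$,

$$Ee^{-a\ell_C}\le\exp(-ca\min\{\lambda_C,\lambda_C^2\}).$$

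If $\lambda_C\ge4$, use $\ell_C\ge(n_C-1)/2$ to obtain the bound $\exp(a/2-3a\lambda_C/8)\le\exp(-a\lambda_C/4)$. If $\lambda_C<4$, use $1-e^{-a}\ge a/2$ and $P(\ell_C\ge1)\ge P(n_C=2)\ge e^{-8}\lambda_C^2/4$.

Multinomial counts are negatively associated [16]. The expectation of a product of nonnegative decreasing functions of distinct counts is therefore at most the product of their expectations. Hence

$$Ee^{-S}\le e^{-cs},\qquad s=\sum_{C\in\mathcal A}\theta_C^2\min\{\lambda_C,\lambda_C^2\},$$

and $P(S<cs/2)\le e^{-cs/2}$.

Either the boxes with $\lambda_C\ge1$ or the remaining boxes carry half of $\phi(\mathcal A)$. In the latter case, use $\theta_C^2\ge\theta_C^4$ and Cauchy–Schwarz. Together the two cases give

$$s\ge\min\left\{\frac{\nu\phi(\mathcal A)}2,\ \frac{\nu^2\phi(\mathcal A)^2}{4N'}\right\}.$$

For large $C_0$, we conclude that $S\ge288y$ with probability at least $1-e^{-x}$. On this event, $S^2/(V+S)\ge144x$.

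Apply (A.1) at $-t$, where $t=S/\{12(V+S)\}$. Conditionally on the box memberships,

$$P(U\le S/2)\le\exp(-tS/6+Vt^2)\le\exp\left\{-\frac{S^2}{144(V+S)}\right\}\le e^{-x}.$$

If $U>S/2$, then $\Psi_\sigma\ge S^2/\{16(V+S)\}\ge x$. □

**Lemma 3.** *Suppose that $L\le n$ and $N\le n^2$. With probability at least $1-2e^{-L}$ over the pilots and the maps, there are one of the maps $\sigma$ and at most $n^\delta$ candidates $\mathcal C_f$, with pairwise disjoint boxes, such that*

$$\sum_f\phi(\mathcal C_f)\ge\frac{e_g^*}{16}-C_1\frac{Jn^\delta\log^3n+L}{n}.$$

*The constant $C_1$ is absolute.*

**Proof.** Fix a slicing $\mathcal S$ with $GP_g(\mathcal S)\ge e_g^*/2$. Since

$$\theta_C=\tfrac12\sum_r\sigma(r)\{P(Y=r\mid X_g\in C)-p_r\},$$

we have $4\phi(\mathcal S)=\sigma^\top A\sigma$ for a positive semidefinite matrix $A$ with trace $GP_g(\mathcal S)$. This form has mean $\operatorname{tr}A$ and second moment at most $3(\operatorname{tr}A)^2$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. Thus one of the $M$ maps has $\phi(\mathcal S)\ge e_g^*/16$, except with probability $e^{-L}$.

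Take the candidates from Proposition 2.1(b), and let $E$ be the uncovered set. Subadditivity gives $\phi(\mathcal S)\le\sum_f\phi(\mathcal C_f)+w(E)$.

We use the following net bound [2]. Suppose that a class of sets induces at most $\Delta$ subsets on any $2\nu$ points, and that $\nu z\ge8$. Then the probability that some member of mass greater than $z$ misses all $\nu$ sample points is at most $2\Delta\,2^{-\nu z/2}$.

For unions of at most $mJn^\delta$ boxes, $\log\Delta\le2m^2Jn^\delta\log n$. The set $E$ lies in such a union containing no pilot point, and $m\le3\log n$. Therefore $nw(E)\le C_1(Jn^\delta\log^3n+L)$, except with probability $e^{-L}$. □

**Proof of Theorem 3.1.** We may assume $L\le n$ and $N\le n^2$. The running time follows from Proposition 2.1(a). By Lemma 1 and a union bound, an independent group is retained with probability at most $e^{-L}$.

Suppose that $e_g^*\ge n^\varepsilon\rho$. Since $n\rho\ge L\ge1$, the error term in Lemma 3 is at most $e_g^*/32$ for large $n$. On the event of that lemma, some map and candidate satisfy

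$$\phi(\mathcal C)\ge n^{-\delta}e_g^*/32\ge n^{\varepsilon/2}\rho/32. \tag{A.2}$$

They are independent of the second and third parts of the sample. Apply Lemma 2 with $\mathcal A=\mathcal C$, $N'=N$, $\bar V=\min\{N,n\}$ and $x=L+\log(Mn^{8Jk+2})\lesssim L\log n$.

Put $y_0=L+\sqrt{L\bar V}$. If $L\ge N$, then $y_0+\sqrt{Ny_0}\le4L$. If $L<N$, then $y_0\le2\sqrt{L\bar V}\le2N$, so $y_0+\sqrt{Ny_0}\le4N^{1/2}(L\bar V)^{1/4}$. In both cases,

$$y+\sqrt{Ny}\lesssim n\rho\log n .$$

For large $n$, (A.2) meets the hypothesis of Lemma 2. The group is therefore missed with probability at most $4e^{-L}$. A union bound over the groups completes the proof. □

Both lower bounds use the following construction.

A *site* is a pair of bounded boxes $C^+,C^-$ of positive volume, with all boxes disjoint. Each site has a weight $\lambda_s$ and a bias $b_s\in\{0,-1,1\}$. One site, the *reservoir*, has weight $2n$ and bias zero. Let $Y$ be a fair sign. Independently, choose a site with probability proportional to its weight, and draw a sign $z$ with mean $b_s$. Then draw the group uniformly from that site's box $C^{zY}$.

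If all biases vanish, the group is independent of $Y$. A site whose two boxes lie in cells of their own contributes

$$\frac{\lambda_sb_s^2}{2\sum_{s'}\lambda_{s'}} \tag{A.3}$$

to the purity gain.

A *raw table* lists a Poisson$(\lambda_s)$ number of independent signs with mean $b_s$ at each site. If it has at least $n$ entries, order them at random and use the first $n$ pairs $(s,z)$ to generate the group. Otherwise generate all $n$ observations from the reservoir. Given the weights, the biases and the total count, the result is an i.i.d. sample. The second case has probability at most $e^{-n/4}$.

We use independent tables for different groups and the same responses for all groups. Any screening procedure is then a randomized function of the tables.

For $h,\lambda\in(0,1/2]$, make a site *heavy*, with weight one and bias zero, with probability $h$. Otherwise make it *light*, with weight $\lambda$. Let $\mathsf Q$ be the law of its entries when light sites have bias zero. Let $\mathsf P$ be the law when their bias is a fair random sign.

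**Lemma 4.** *The likelihood ratio $r=d\mathsf P/d\mathsf Q$ satisfies $|r-1|\le2e\lambda^2/h$, and $\chi^2(\mathsf P\|\mathsf Q)\le e\lambda^4/h$.*

**Proof.** Given $t$ entries, the probability that the site is light is $\omega_t\le e\lambda^t/h$. We have $r=1$ for $t\le1$, and otherwise

$$r-1=\omega_t\big(2^{t-1}1\{\text{all signs agree}\}-1\big).$$

For $t\ge2$, $\omega_t2^{t-1}\le2e\lambda^2/h$, which proves the first bound. For the second,

$$\chi^2=\sum_{t\ge2}\mathsf Q(t)\,\omega_t^2(2^{t-1}-1)\le\frac{2e\lambda^2}{h}P\{\mathrm{Poisson}(\lambda)\ge2\}\le\frac{e\lambda^4}{h}.\qquad\square$$

**Proof of Theorem 3.2.** Let $\mathcal S_0$ separate the unit cubes of $[0,J)^m$. Pair these cubes to obtain a reservoir and $\lfloor N/2\rfloor-1\ge N/5$ other sites. We construct null and active tables with $1+\chi^2\le e^{L/2}$, such that the active group has gain at least $c_0\min\{1,\rho\}$ with probability at least $1/5$.

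Suppose first that $L\le N$. Take

$$h=\frac{\min\{N,n\}}{2N},\qquad \lambda=\frac12\min\left\{\Big(\frac{hL}{N}\Big)^{1/4},\frac nN\right\}.$$

Outside the reservoir, use independent sites with law $\mathsf Q$ in a null table and law $\mathsf P$ in the active table. Lemma 4 gives $\log(1+\chi^2)\le eN\lambda^4/h\le L/2$.

With probability at least $1/2$, at least half of these sites are light. With probability at least $3/4$, at most $2n$ are heavy. Both events hold, and the table has at least $n$ entries, with probability at least $(1-e^{-2})/4>1/5$. The total weight is then at most $5n$, so (A.3) gives gain at least $\lambda N/(100n)$. This is at least a constant times $\min\{1,\rho\}$, because $\min\{L,n\}\le N^{1/2}(L\min\{N,n\})^{1/4}$.

If $L>N$, then $n\rho\le2L$. Besides the reservoir, use a single site of weight $a=\min\{L/2,n\}$. Its bias is zero in a null table and a fair sign in the active table. With $t\sim\mathrm{Poisson}(a)$,

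$$1+\chi^2=E\,2^{(t-1)_+}\le e^a\le e^{L/2}.$$

The gain is at least $a/(6n)$ whenever the table has at least $n$ entries.

When all tables are null, some group $g$ is retained with probability at most $d/G=e^{-L}$. Make its table active. By Cauchy–Schwarz, it is now retained with probability at most $(e^{-L}e^{L/2})^{1/2}=e^{-L/4}$. This probability is an average over i.i.d. models, and those with the required gain have total weight at least $1/5$. One of them has retention probability at most $5e^{-L/4}$. □

**Proof of Theorem 3.3.** Again assume $L\le n$ and $N\le n^2$, and take $\delta=\varepsilon/5$. Since $m\le2\log n/\log J$, there is $J_0(\varepsilon)$ such that

$$(2k\log_2J+6)^m\le n^\delta\qquad\text{for }J>J_0. \tag{A.4}$$

For $J\le J_0$, use Theorem 3.1 with $\varepsilon/2$ and the inequality $\rho\le2\rho'$.

For $J>J_0$, number the slabs on each axis of each frame from the left. At level $t$, merge them into consecutive blocks of $2^t$ slabs, allowing a shorter last block. At most $k\log_2J+3$ levels are needed. Every run is a disjoint union of blocks, with at most two from each level.

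For each type and each vector of levels, let $\Pi$ consist of all products of the corresponding blocks in all frames of that type. Its boxes are disjoint by Proposition 2.1(a). By (A.4), there are at most $n^{2\delta}$ such families. Let $\Pi^\circ$ be the set of boxes of $\Pi$ containing at least two observations from the second part. Retain the group if

$$\max_{\sigma,\ \Pi,\ \emptyset\ne\mathcal C\subseteq\Pi^\circ}\left\{\Psi_\sigma(\mathcal C)-\log\binom{|\Pi^\circ|}{|\mathcal C|}\right\}-\log(Mn^{1+2\delta})\ge L .$$

For each size of $\mathcal C$, the maximum is attained by the boxes with the largest values of $A_CA'_C/\ell_C$. The index can thus be computed by sorting. By Lemma 1 and a union bound, an independent group is retained with probability at most $e^{-L}$.

Suppose that $e_g^*\ge n^\varepsilon\rho'$. Since $m\ge2$, we have $J\le\sqrt N\le n\rho'$. The error term in Lemma 3 is therefore at most $e_g^*/32$ for large $n$. Decompose the boxes of that lemma into products of blocks. Each family $\Pi$ receives at most $n^\delta(2J)^m\le N':=n^{2\delta}N$ of them. By subadditivity, some $\mathcal A\subseteq\Pi$ satisfies

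$$|\mathcal A|\le N',\qquad \phi(\mathcal A)\ge n^{-2\delta}e_g^*/32\ge n^{3\delta}\rho'/32 .$$

We apply Lemma 2 in two cases.

- If $N^2\le nL$, take $\mathcal C=\mathcal A$, $\bar V=N'$ and $x=L+N'\log n+\log(Mn^{1+2\delta})$. Then $y+\sqrt{N'y}\lesssim n^{2\delta}(N+L)\log n$.
- If $N^2>nL$, take $\mathcal C=\Pi$, for which the binomial penalty vanishes. Put $\bar V=n$ and $x=L+\log(Mn^{1+2\delta})$. Then $y\lesssim\sqrt{nL}\log n$, so $y+\sqrt{N'y}\lesssim n^\delta N^{1/2}(nL)^{1/4}\log n$.

In both cases the hypothesis of Lemma 2 holds for large $n$. Deleting boxes outside $\Pi^\circ$ does not change $\Psi_\sigma$, so the group is missed with probability at most $4e^{-L}$. A union bound finishes the proof. □

**Proof of Theorem 3.4.** For (a), put

$$K=\Big\lfloor\frac{J-1}3\Big\rfloor,\quad s=\min\{K,(n/N)^{1/m}\},\quad a=\lfloor s^{1/(1+\varepsilon)}\rfloor,\quad v=\lfloor a^{2+\varepsilon}\rfloor,\quad q=\lfloor K/a\rfloor .$$

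Then $a$ grows as a positive power of $n$, $K/2\le aq\le K$, and $(vq)^m\le(sK)^m\le n$. Condition (C3) applies to hypergraphs with $mv$ vertices and clique size $2ma$. Given such a hypergraph, divide its vertices into $m$ fixed parts of size $v$.

Use the unit cubes of $[0,vq)^m$, each halved along the first axis, as sites. Place the reservoir in $[-1,0)^m$. Assign $q$ consecutive unit intervals of axis $j$ to each vertex in part $j$. A choice of one vertex from each part then specifies a block of $W=q^m$ sites.

Take $h=1/2$ and $\lambda=W^{-1/4}/\log n$. Let $\mathcal L=\prod_ir_i$ be the likelihood ratio of $\mathsf P^W$ to $\mathsf Q^W$. We have $\log\mathcal L\le\sum_i(r_i-1)$. By Lemma 4, the summands are bounded by $4e\lambda^2$ in absolute value, and their sum has mean at most $2e/\log^4n$ under $\mathsf P^W$. Hoeffding's inequality gives

$$\zeta:=\mathsf P^W(\mathcal L>2)\le\exp(-c\log^4n).$$

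Let $\mathsf P'$ be the normalization of $(2\mathsf Q^W-\mathsf P^W)_+$. The discarded negative part has mass at most $\zeta$, so $(\mathsf P^W+\mathsf P')/2$ is within $\zeta$ of $\mathsf Q^W$ in total variation. To sample from $\mathsf P'$, draw from $\mathsf Q^W$ and accept with probability $(1-\mathcal L/2)_+$. Each trial succeeds with probability at least $1/2$.

Fill each block from $\mathsf P^W$ if its hyperedge is present, and from $\mathsf P'$ otherwise. Add the reservoir entries, assign this table to a uniformly chosen group $g$, and give the other groups independent null tables. Convert the tables to a sample, run the screening procedure, and report a clique if $g$ is retained. All sampling can be done with finite precision in time polynomial in $v$, with total variation error $o(1)$.

If no clique is planted, the tables are within $n\zeta$ of being all null. A clique is then reported with probability at most $d/G+o(1)=o(1)$.

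If a clique is planted, it has at least $a$ vertices in each part with probability tending to one. Up to total variation $n\zeta$, its blocks have law $\mathsf P^W$ and the other blocks have law $\mathsf Q^W$, independently. Choose $a$ clique vertices in each part. Using at most $3aq\le J-1$ cuts per axis isolates both halves of each of the corresponding $(aq)^m$ sites.

With probability tending to one, at least a third of these sites are light and the table has at least $n$ entries. The total weight is at most $3n$, so (A.3) gives

$$ne_g^*\ge\frac{\lambda(aq)^m}{18}=\frac{(aq)^{3m/4}a^{m/4}}{18\log n}\gtrsim\frac{n^{-\varepsilon/4}N^{1/2}\min\{N^2,n\}^{1/4}}{\log n}.$$

Since $L=O(\log n)$, we have $e_g^*\ge n^{-\varepsilon}\rho'$ for large $n$. A procedure with the property in (a) would therefore report the clique with probability tending to one, contradicting (C3).

For (b), the $J$-slicings induce at most $n^{mJ}$ partitions of the second part of the sample. Retain a group if the maximum of $\Psi_\sigma$ over these partitions and the $M$ maps is at least $x=L+\log(Mn^{mJ})$. Lemma 1 controls the independent groups.

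For any other group, the first step of Lemma 3 gives a fixed slicing and a map with $\phi(\mathcal S)\ge e_g^*/16$, except with probability $e^{-L}$. Since $x\lesssim J\log n$, Lemma 2 with $N'=\bar V=N$ applies once $ne_g^*$ exceeds a constant multiple of $N^{3/4}J^{1/4}\log n$. The total error probability is at most $3Ge^{-L}\to0$. □

**Proof of Proposition 4.1.** When all groups are inactive, some group $g$ is retained with probability at most $d/G$. Couple the inactive and active versions of $g$ so that, in each observation, they share the index of the small coordinate and the values of all other coordinates.

With at most $m$ quantile slices, the small coordinate always lies in the first slice. The two versions then have identical tables.

With more than $m$ slices, two observations can share a cell only if they differ by less than $1/m$ in every coordinate. For a given pair, this has probability at most $\{2/(m-1)\}^{m-1}$. Thus, except with probability $n^2\{2/(m-1)\}^{m-1}$, every occupied cell in both versions contains one observation, simultaneously for all these slicings. Their unlabeled tables then depend only on the responses and are again identical. The retention probabilities differ by at most the exceptional probability. □
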